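# Sparse Multipliers and Hausdorff Content in Convex-Like Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when the Lagrangian dual of a convex-like program with infinitely many constraints is restricted to $n$ nonzero multipliers. For a consistent program, the loss at a multiplier vector is at most the sum of its entries times the $(n+1)$th root of the supremum of the volumes of the closed joint ranges of $n+1$ constraints. The ranges are not convexified, and the constant 1 is best possible. We then consider strongly regular convex-like programs on a compact metric space, with 1-Lipschitz constraints and a Lagrange multiplier vector of sum at most one. Their worst loss is at most the $s$th root of the $s$-dimensional Hausdorff content of the space for $s=n+1$. It is at least $c_\epsilon$ times this quantity for $s=(1+\epsilon)(n+1)$, where $c_\epsilon>0$ depends only on $\epsilon>0$. It vanishes exactly when the space has no Lipschitz map onto the $(n+1)$-dimensional cube.

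**Key Words.** Convex-like infinite programs, duality gaps, sparse multipliers, Helly's theorem, value function, Hausdorff content.

## 1. Introduction

Consider the program

$$\text{(P)}\qquad \mu:=\inf f_0(x),\quad\text{subject to } x\in C,\quad f_i(x)\le 0,\ i\in I.$$

Here $C$ is a nonempty set, $I$ is an arbitrary index set, and the functions are real-valued. We always assume that (P) is consistent, i.e., that it has a feasible point. Let $\Lambda$ be the cone of nonnegative, finitely supported vectors $\lambda=(\lambda_i)_{i\in I}$, and put

$$\|\lambda\|:=\sum_i\lambda_i,\qquad \phi(\lambda):=\inf_{x\in C}\Big[f_0(x)+\sum_i\lambda_if_i(x)\Big],\qquad \nu:=\sup_{\lambda\in\Lambda}\phi(\lambda).$$

A Lagrange multiplier vector is a $\lambda\in\Lambda$ with $\phi(\lambda)=\mu>-\infty$.

A family of functions on $C$ is convex-like if any $x_1,x_2\in C$ admit an $x_3\in C$ such that

$$f(x_3)\le \tfrac12 f(x_1)+\tfrac12 f(x_2),\qquad\text{for every member } f.$$

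This notion goes back to Fan and König (Refs. 1, 2). Program (P) is convex-like if its objective and constraints form such a family. It is strongly regular if

$$\Pi:=\{(u,r)\in\mathbf R^I\times\mathbf R:\ \exists x\in C,\ f_0(x)\le r,\ f_i(x)\le u_i,\ i\in I\}$$

is closed in the product topology. Jeyakumar and Wolkowicz (Ref. 3, Theorem 2.1) proved that $\mu=\nu$ for strongly regular convex-like programs of finite value; a local form of closedness already suffices.

Their theorem says that finitely many constraints certify the optimal value to any accuracy. It does not say how many. For $n\ge0$, we therefore introduce

$$(\mathrm D_n)\qquad \nu_n:=\sup\{\phi(\lambda):\lambda\in\Lambda,\ |\operatorname{supp}\lambda|\le n\},$$

so that $\nu_n\uparrow\nu\le\mu$. The question of this paper is what governs the gap $\mu-\nu_n$ when the program is only convex-like.

For convex programs in $\mathbf R^n$, Helly's theorem reduces the problem, under suitable regularity, to $n$ constraints (Refs. 4–6). Helly's theorem also holds for convex sets in uniquely geodesic spaces, under suitable assumptions, with a topological dimension in place of the linear one (Ref. 7). In infinite dimensions there are approximate versions. The error with $n$ convex sets is $n^{-1/2}$ in a Euclidean unit ball (Ref. 8), and of order $n^{-1+1/p}$ when the dual space has type $p>1$ (Ref. 9). In the linear case, discrepancy theory gives further bounds (Ref. 10), and volumes of coordinate sections are known to control vector balancing up to a logarithmic factor (Ref. 11). Multiplier rules for generalized convex functions (e.g., Refs. 3, 12) give no bound on the support.

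All of these bounds use convex sets. In a convex-like program, the sublevel sets may be disconnected and $x_3$ need not depend continuously on $x_1,x_2$. Passing to the convex hull of the range loses the dimension of $C$: a Lipschitz curve has no volume in dimension two or more, whereas its convex hull may have full dimension.

The purpose of this paper is to show that the range itself controls the gap. For finite $S\subset I$, write $F_S:=(f_i)_{i\in S}$, let vol denote Lebesgue outer measure in $\mathbf R^S$, and set

$$v_k:=\sup_{|S|=k}\,[\operatorname{vol}F_S(C)]^{1/k},$$

with $\sup\emptyset=0$. Define $\bar v_k$ in the same way from the closures $\overline{F_S(C)}$. We prove that a convex-like program with $\bar v_{n+1}<\infty$ satisfies

$$\phi(\lambda)\le\nu_n+\|\lambda\|\,\bar v_{n+1},\qquad\lambda\in\Lambda. \tag{1}$$

This leads to matching upper and lower bounds, in terms of Hausdorff content, for the worst gap of Lipschitz programs on any compact metric space. To our knowledge, both results are new.

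The paper is organized as follows. Section 2 proves (1) in a stronger, weighted form. Section 3 removes the closures under strong regularity and interprets the bound through the value function. Section 4 contains the characterization by Hausdorff content. Section 5 compares convex and convex-like programs on the same set.

## 2. Convex-Like Programs and Volumes

Vector inequalities and positive parts are taken coordinatewise, $\mathbf 1$ is a vector of ones, and $\lambda^S:=\prod_{i\in S}\lambda_i$. For a convex-like family, the associated set $\Pi$ is midpoint convex, so its closure is convex (Ref. 3, Proposition 2.1 and Lemma 2.1). A family remains convex-like when we delete members, add constants to members, or multiply members by positive numbers. It also remains so when restricted to a nonempty intersection of sublevel sets of its members.

**Lemma 2.1.** Let (P) be convex-like, let $r>\nu_n$ and $\eta>0$ be real, and let $J\subset I$ with $|J|\le n$. Then some $x\in C$ satisfies $f_0(x)<r$ and $f_i(x)<\eta$, $i\in J$.

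**Proof.** Otherwise, the open convex set $\{(u,s):u<\eta\mathbf 1,\ s<r\}$ misses the closure of the set $\Pi$ of the subprogram with constraints $J$. Separation gives a nonzero $(\alpha,\beta)\ge0$ with

$$\beta(f_0(x)-r)+\sum_{i\in J}\alpha_i(f_i(x)-\eta)\ge0,\qquad x\in C.$$

Evaluation at a feasible point shows that $\beta>0$. Then $\nu_n\ge\phi(\alpha/\beta)\ge r$, a contradiction. □

The next lemma is the main step. It measures the right-hand sides at which a given set of constraints is active. This point of view is suggested by the analysis of linear programs with random data by Dyer, Frieze, and McDiarmid (Ref. 13). We use Stokes' theorem to compare the measures in consecutive dimensions.

Fix $A=\{1,\dots,m\}$, an integer $1\le k\le m$, and weights $\lambda_i>0$, $i\in A$. For $u=(u_0,\dots,u_m)$, $K\subset\mathbf R^{m+1}_+$, $J\subset A$, and $z\in\mathbf R^J_+$, put

$$H(u):=u_0+\sum_{i\in A}\lambda_iu_i,\qquad K_J(z):=\{u\in K:u_J\le z\}.$$

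**Lemma 2.2.** Let $K\subset\mathbf R_+^{m+1}$ be a convex polyhedron and let $t\ge0$. Assume that:

(a) $K_S(0)\neq\emptyset$ whenever $|S|=k$;

(b) if $|J|<k$ and $z\in\mathbf R_+^J$, then every minimizer $u$ of $H$ over $K_J(z)$ satisfies $u_0=0$ and $H(u)\ge t$.

Then there are compact sets $R_S\subset\mathbf R^S_+$, $|S|=k$, such that

$$t^k\le k!\sum_{|S|=k}\lambda^S\operatorname{vol}R_S, \tag{2}$$

and, for each $z\in R_S$, some minimizer $u$ of $H$ over $K_S(z)$ has $u_S=z$.

**Proof.** For $|J|\le k$ and $z\in\mathbf R_+^J$, let $u^J(z)$ be the unique point of $K_J(z)$ that minimizes $(H(u),u_1,\dots,u_m)$ lexicographically. The value of a linear program is a continuous, piecewise affine function of its right-hand side, where finite. Applying this fact successively, we see that $u^J$ is continuous and piecewise affine. Since $H(u^J(z))\le H(u^J(0))$, there is a number $L$ that strictly exceeds every coordinate of every $u^J(z)$.

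For $j\in J$, we have

$$u^J_j(z)<z_j\quad\Longrightarrow\quad u^J(z)=u^{J\setminus\{j\}}(z_{J\setminus\{j\}}). \tag{3}$$

Indeed, if the two points differed, a short step from the first toward the second would stay in $K_J(z)$ and lower the lexicographic value.

Define

$$R_J:=\{z\in\mathbf R^J_+:\ u^J_j(z)=z_j,\ j\in J\}.$$

This is a finite union of polytopes in $[0,L)^J$. We regard $R_\emptyset$ as a single point of measure one. By (3), near any point outside $R_J$, the map $u^J$ is independent of one of its variables.

We claim that, if $1\le p=|S|\le k$, then

$$p\operatorname{vol}R_S=\sum_{i\in S}\int_{R_{S\setminus\{i\}}}\Big[u_i^{S\setminus\{i\}}(z)-\big\langle z,\nabla u_i^{S\setminus\{i\}}(z)\big\rangle\Big]\,dz. \tag{4}$$

Let $Q=[0,L]^S$ and define $P:Q\to\mathbf R^S$ by $P(z)=(u^S_i(z))_{i\in S}$. Almost everywhere, $\det DP$ equals 1 on $R_S$ and 0 elsewhere. Let $W_i$ be the determinant obtained from $DP$ by replacing the column $\partial_iP$ with $P$. Stokes' theorem gives

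$$p\int_Q\det DP=\sum_{i\in S}\Big(\int_{z_i=L}W_i-\int_{z_i=0}W_i\Big). \tag{5}$$

To justify (5), triangulate $Q$ so that $P$ is affine on each simplex. On each simplex, integrate the pullback of the form $\sum_i(-1)^{i-1}y_i\,dy_1\wedge\cdots\widehat{dy_i}\cdots\wedge dy_p$ over the boundary. The interior faces cancel, because $P$ is continuous.

On the face $z_i=0$, we have $P_i=0$. Thus row $i$ of the determinant $W_i$ vanishes.

On the face $z_i=L$, put $J=S\setminus\{i\}$. By (3), $u^S(z)=u^J(z_J)$ there. If $z_J\notin R_J$, one of the columns $\partial_jP$, $j\in J$, vanishes. Almost everywhere on $R_J$, a simultaneous permutation of rows and columns gives

$$W_i=\det\begin{pmatrix}\mathrm{Id}&z_J\\(\nabla u_i^J)^T&u^J_i\end{pmatrix}=u_i^J-\langle z_J,\nabla u_i^J\rangle .$$

This proves (4).

Now put $M_p:=\sum_{|S|=p}\lambda^S\operatorname{vol}R_S$, so that $M_0=1$, and put $T^J:=\sum_{i\in A}\lambda_iu^J_i$. For $i\in J$, the expression $u_i^J-\langle z,\nabla u_i^J\rangle$ vanishes almost everywhere on $R_J$, since $u_i^J=z_i$ there. Multiplying (4) by $\lambda^S$ and summing, we therefore get

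$$pM_p=\sum_{|J|=p-1}\lambda^J\int_{R_J}\big[T^J(z)-\langle z,\nabla T^J(z)\rangle\big]\,dz .$$

Here $|J|<k$. By (b), $T^J(z)$ is the minimum of $H$ over $K_J(z)$. It is thus at least $t$ and nonincreasing in each variable, so the integrand is at least $t$. Hence $pM_p\ge tM_{p-1}$ for $1\le p\le k$, and (2) follows. □

We now pass to convex-like systems. In the limit, the sets $R_S$ fall inside the closed range of the constraints, although the polyhedra are built from convex hulls.

**Proposition 2.1.** Let $G=(g_0,\dots,g_m)$ be a convex-like family on $C$. Assume that:

(a) for each $S\subset A$ with $|S|=k$, some $x_S\in C$ satisfies $g_i(x_S)\le0$, $i\in S$;

(b) for each $J\subset A$ with $|J|=k-1$, some $x_J\in C$ satisfies $g_0(x_J)<0$ and $g_i(x_J)\le0$, $i\in J$.

Let $t:=\inf\{\sum_{i\in A}\lambda_ig_i(x)^+:x\in C,\ g_0(x)<0\}$. Then

$$t^k\le k!\sum_{|S|=k}\lambda^S\operatorname{vol}\overline{G_S(C)}. \tag{6}$$

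If $E:=G(C)+\mathbf R^{m+1}_+$ is closed, the closures in (6) can be omitted.

**Proof.** After multiplying $g_0$ by a positive constant, we can assume that

$$g_0(x_J)+\sum_{i\in A}\lambda_ig_i(x_J)^+<0,\qquad |J|=k-1. \tag{7}$$

Choose finite sets $C_1\subset C_2\subset\cdots$ in $C$ that contain all the points $x_S,x_J$ and for which $\bigcup_NG(C_N)$ is dense in $G(C)$. Put

$$E^N:=\operatorname{conv}G(C_N)+\mathbf R_+^{m+1},\qquad K^N:=E^N\cap\mathbf R^{m+1}_+,\qquad K:=\bar E\cap\mathbf R_+^{m+1}.$$

Since $\bar E$ is convex, $E^N\subset\bar E$ and $K^N\subset K$. Also, if $u\in K$ and $\delta>0$, then $u+\delta\mathbf 1\in K^N$ for all large $N$.

We check the hypotheses of Lemma 2.2 for $K^N$. The points $G(x_S)^+$ give (a). For (b), let $|J|<k$ and let $u$ minimize $H$ over $K^N_J(z)$. Take $J'\supset J$ with $|J'|=k-1$, and set

$$w:=\big(g_0(x_{J'}),g_1(x_{J'})^+,\dots,g_m(x_{J'})^+\big),\qquad u^\theta:=(1-\theta)u+\theta w,\quad 0<\theta<1.$$

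Then $u^\theta\in E^N$ and $u^\theta_J\le z$. By (7), $H(u^\theta)<H(u)$. If $u_0>0$, then $u^\theta\ge0$ for small $\theta$, contrary to minimality. Thus $u_0=0$, and so $u_0^\theta<0$. For every small $\delta>0$, there is now an $x\in C$ with $G(x)\le u^\theta+\delta\mathbf 1$ and $g_0(x)<0$. Hence $t\le\sum_{i\in A}\lambda_iu_i^\theta$. Letting $\theta\downarrow0$ gives $t\le H(u)$.

Lemma 2.2 supplies sets $R^N_S$ satisfying (2). All minimizers involved have $H(u)\le H(G(x_S)^+)$, so these sets lie in a fixed bounded box.

Suppose that $z$ has positive coordinates and lies in $R^N_S$ for infinitely many $N$. The corresponding minimizers have a cluster point $u\in K$ with $u_S=z$. We show that $u$ minimizes $H$ over $K_S(z)$. If $w\in K_S(z)$ and $0<\theta<1$, then

$$w':=(1-\theta)w+\theta G(x_S)^+$$

lies in $K$ and has $w'_S<z$. Thus $w'+\delta\mathbf 1\in K^N_S(z)$ for small $\delta>0$ and large $N$, and so $H(u)\le H(w'+\delta\mathbf 1)$. Letting $\delta\downarrow0$ and then $\theta\downarrow0$, we get $H(u)\le H(w)$.

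Choose $x_l\in C$ with $G(x_l)\le u+l^{-1}\mathbf 1$. Every cluster point of the bounded sequence $G(x_l)^+$ lies in $K$ and is at most $u$. It equals $u$, because $H$ is strictly increasing. Since $z>0$, it follows that $G_S(x_l)\to z$, and so $z\in\overline{G_S(C)}$. If $E$ is closed, the sequence $x_l$ can be taken constant, and then $z\in G_S(C)$.

The coordinate hyperplanes are null sets. Fatou's lemma therefore gives

$$\limsup_N\operatorname{vol}R_S^N\le\operatorname{vol}\big(\limsup_NR^N_S\big)\le\operatorname{vol}\overline{G_S(C)},$$

with no closure needed when $E$ is closed. Together with (2), this proves both assertions. □

We can now state the main result of this section. Nothing is required of the objective beyond its membership in the convex-like family.

**Theorem 2.1.** Let (P) be consistent and convex-like, let $n\ge0$, and put $k=n+1$. For every $\lambda\in\Lambda$,

$$\phi(\lambda)\le\nu_n+\Big[k!\sum_{S\subset\operatorname{supp}\lambda,\ |S|=k}\lambda^S\operatorname{vol}\overline{F_S(C)}\Big]^{1/k}, \tag{8}$$

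provided that the sum is finite. In particular, (1) holds if $\bar v_{n+1}<\infty$.

**Proof.** Let $A=\operatorname{supp}\lambda$. We can assume that $|A|\ge k$, since otherwise $\phi(\lambda)\le\nu_n$. Fix real numbers $r>\nu_n$ and $\eta>0$, and set

$$g_0=f_0-r,\qquad g_i=f_i-\eta,\quad i\in A.$$

A feasible point gives (a) of Proposition 2.1, and Lemma 2.1 gives (b). If $g_0(x)<0$, then

$$\sum_{i\in A}\lambda_ig_i(x)^+\ge\sum_{i\in A}\lambda_if_i(x)-\eta\|\lambda\|\ge\phi(\lambda)-r-\eta\|\lambda\|.$$

Thus $t\ge\phi(\lambda)-r-\eta\|\lambda\|$. Apply (6), use the translation invariance of volume, and let $\eta\downarrow0$ and $r\downarrow\nu_n$. This proves (8). Since $k!\sum_S\lambda^S\le\|\lambda\|^k$, (1) follows. □

**Example 2.1.** Both estimates are sharp for every $n$. First take

$$C=\Big\{x\in\mathbf R_+^k:\sum_i x_i\le1\Big\},\qquad f_i(x)=x_i,\qquad f_0(x)=-\sum_i x_i,\qquad\lambda=\mathbf 1.$$

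Then $\phi(\lambda)=0$, $\nu_{k-1}=-1$, and $\operatorname{vol}C=1/k!$. So (8) is an equality.

Next, for $m>n$ and $a>0$, take

$$C=[0,a]^m,\qquad f_i(x)=x_i,\qquad f_0(x)=-\frac1m\sum_ix_i,\qquad\lambda=\frac1m\mathbf 1. \tag{9}$$

Then $\mu=\phi(\lambda)=0$, $\|\lambda\|=1$, and $\bar v_{n+1}=a$. Given a multiplier vector with at most $n$ nonzero entries, evaluate its Lagrangian at the point that equals $0$ on its support and $a$ elsewhere. This shows that

$$\mu-\nu_n\ge a(1-n/m). \tag{10}$$

Letting $m\to\infty$, we see that the constant 1 in (1) cannot be lowered.

Proposition 2.1 also yields a Helly theorem for convex-like families.

**Corollary 2.1.** Let $f_1,\dots,f_m$ be convex-like on $C$, and let $1\le k\le m$. If any $k$ of the inequalities $f_i(x)\le0$ have a common solution, then

$$\inf_{x\in C}\max_if_i(x)\le\bar v_k.$$

**Proof.** Let $d$ be the left side, and assume that $d>0$. Separation, as in Lemma 2.1, gives $\lambda\ge0$ with $\|\lambda\|=1$ and $\sum_i\lambda_if_i\ge d$ on $C$. By hypothesis, its support has more than $k$ elements. Apply Proposition 2.1 on this support, with $g_0\equiv-1$ and $g_i=f_i$, to get $d\le t\le\bar v_k$. □

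## 3. Value Function and Regularity

Let

$$V(z):=\inf\{f_0(x):x\in C,\ f_i(x)\le z_i,\ i\in I\}.$$

In this section, strong regularity allows us to work with the ranges rather than their closures. Projections of the closed set $\Pi$ need not be closed, so we use its slices.

**Theorem 3.1.** Let (P) be consistent, convex-like, and strongly regular. Then Theorem 2.1 holds with all closures omitted. Moreover, if $v_{n+1}<\infty$, then

$$V(v_{n+1}\mathbf 1)\le\nu_n\le V(0). \tag{11}$$

**Proof.** The proof of Theorem 2.1 uses finitely many points to verify (a) and (b). For $i\in I\setminus A$, let $b_i$ be the maximum of $f_i$ over these points. Replace $C$ by

$$C':=\{x\in C:f_i(x)\le b_i,\ i\in I\setminus A\}.$$

The family is convex-like on $C'$, conditions (a) and (b) persist, and $t$ does not decrease. The set $G(C')+\mathbf R_+^{|A|+1}$ is a translate of the slice of $\Pi$ given by $u_i=b_i$, $i\notin A$. It is therefore closed, and the last assertion of Proposition 2.1 applies.

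For (11), we can assume that $V(v_{n+1}\mathbf 1)$ is finite. The program with right-hand side $v_{n+1}\mathbf 1$ is strongly regular and convex-like, so it has zero duality gap (Ref. 3, Theorem 2.1). Thus

$$V(v_{n+1}\mathbf 1)=\sup_{\lambda\in\Lambda}\,[\phi(\lambda)-v_{n+1}\|\lambda\|]\le\nu_n .$$

The other inequality is weak duality. □

In words, retaining only $n$ suitably chosen constraints costs no more than loosening every constraint by $v_{n+1}$. When only the presence of a gap matters, volume can be replaced by interior.

**Proposition 3.1.** Let (P) be consistent, convex-like, and strongly regular. If $\nu_n<\nu$, then $F_S(C)$ has an interior point for some $S$ with $|S|=n+1$.

**Proof.** Choose $\lambda\in\Lambda$ and real numbers $r$ and $\eta_0>0$ with

$$\nu_n<r<r+\eta_0\|\lambda\|\le\phi(\lambda).$$

Let $\Sigma(J,\eta)$ denote the system $f_0(x)<r$, $f_i(x)<\eta$, $i\in J$. For $0<\eta\le\eta_0$, it has no solution when $J=\operatorname{supp}\lambda$. Let $s(\eta)$ be the least size of a subset $J$ of $\operatorname{supp}\lambda$ for which it has no solution. By Lemma 2.1, $s(\eta)\ge n+1$.

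Since $s$ takes finitely many values, $s(\eta_1)=s(\eta_2)$ for some $\eta_1<\eta_2$. Hence there is a set $S$, with $|S|\ge n+1$, such that $\Sigma(S,\eta_2)$ has no solution, while $\Sigma(S\setminus\{j\},\eta_1)$ has a solution $x_j$ for each $j\in S$.

Let $\bar x$ be feasible. For $i\notin S$, let $b_i$ be the maximum of $f_i$ over $\bar x$ and the points $x_j$. Fix $z\in(\eta_1,\eta_2)^S$. The set $\{q:((z,b),q)\in\Pi\}$ is closed, contains $f_0(\bar x)$, and is bounded below by $r$. Let $q$ be its minimum, realized by $x\in C$.

The set $\Pi$ is closed and midpoint convex, hence convex. Suppose that $f_j(x)<z_j$ for some $j\in S$. Then a short step from the image of $x$ toward the image of $x_j$ respects all the bounds $(z,b)$ and lowers the objective below $q$. This is impossible, so $F_S(x)=z$. Thus $F_S(C)\supset(\eta_1,\eta_2)^S$, and we project onto $n+1$ coordinates. □

The following example shows that strong regularity cannot be replaced by the existence of a Lagrange multiplier vector.

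**Example 3.1.** Let $m>n\ge1$ and $C=[0,\infty)$. Let $F=(f_1,\dots,f_m):C\to[0,1]^m$ have 1-Lipschitz coordinates and visit every rational point of the cube at arbitrarily large $x$. Put

$$f_0(x)=e^{-x}-m^{-1}\sum_if_i(x).$$

Given $x_1,x_2$, let $u=\frac12[F(x_1)+F(x_2)]$ and $\delta=\frac12(e^{-x_1}+e^{-x_2})$. Choose a rational point $q$ of the cube with $u-\frac\delta2\mathbf 1\le q\le u$. Then choose $x_3$ with $F(x_3)=q$ and $e^{-x_3}\le\delta/2$. This point shows that the program is convex-like.

We have $\mu=0=\phi(m^{-1}\mathbf 1)$ and, as in (10), $\nu_n\le-(1-n/m)$. Yet $v_{n+1}=0$, since $F$ is a Lipschitz curve.

## 4. Characterization of the Worst Gap by Hausdorff Content

Let $(C,d)$ be a metric space. For $s\ge1$, put

$$\rho_s(C):=\inf\Big\{\Big[\sum_l(\operatorname{diam}E_l)^s\Big]^{1/s}:\ C\subset\bigcup_{l=1}^\infty E_l\Big\}.$$

This is the $s$th root of the Hausdorff content. It is nonincreasing in $s$, and it vanishes exactly when the $s$-dimensional Hausdorff measure does.

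Call a program on $C$ normalized if it is convex-like and strongly regular, its constraints are 1-Lipschitz, and it has a Lagrange multiplier vector with $\|\lambda\|\le1$. The two bounds by 1 fix the units of the constraints and of the objective. Define

$$\Delta_n(C):=\sup\{\mu-\nu_n:\text{(P) is a normalized program on }C\}.$$

We first record how cubes produce gaps.

**Lemma 4.1.** Let $m>n$. If a subset $Z$ of $C$ is mapped onto $[0,a]^m$ by a map with 1-Lipschitz coordinates, then $\Delta_n(C)\ge a(1-n/m)$.

**Proof.** Extend each coordinate $f_i$ to $C$ by the formula $\inf_{y\in Z}[f_i(y)+d(x,y)]$, and truncate it to $[0,a]$. Put $f_0=-m^{-1}\sum_if_i$. The joint range of these functions is the compact convex range of program (9). The program is therefore normalized, and (10) applies. □

The next lemma is a form of Frostman's lemma, due in general metric spaces to Howroyd (Ref. 14). We include a proof, because the dependence of the constant on $s$ matters. We write $B(x,r)$ for a closed ball.

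**Lemma 4.2.** Let $C$ be compact and $\rho:=\rho_s(C)>0$. There is a Borel probability measure $\sigma$ on $C$ with $\sigma(B(x,r))\le(6r/\rho)^s$ for all $x\in C$ and $r\ge0$.

**Proof.** It suffices to treat open balls. For an open ball $U$ with a specified radius $r>0$, put $b(U)=(6r/\rho)^s$. The condition $\sigma(U)\le b(U)$ defines a weak* closed set of probability measures. By compactness, we need only satisfy finitely many such conditions.

If this fails for $U_1,\dots,U_q$, linear programming duality gives weights $c_l\ge0$ with

$$N:=\min_{x\in C}\sum_lc_l1_{U_l}(x)>\sum_lc_lb(U_l).$$

We can take the weights to be integers. List each $U_l$ exactly $c_l$ times.

Select pairwise disjoint balls from the list greedily, in order of decreasing radius. Their threefold enlargements cover $C$, so the selected balls have $\sum b(U)\ge1$. After their removal, every point is still covered at least $N-1$ times. Performing this selection $N$ times gives $\sum_lc_lb(U_l)\ge N$, a contradiction. □

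We also use the ultrametric skeleton theorem of Mendel and Naor (Ref. 15, Theorem 1.1), which reads as follows. For each $\theta\in(0,1)$, there are constants $D,M\ge1$, depending only on $\theta$, with this property. Given a Borel probability measure $\sigma$ on a compact metric space $(C,d)$, there exist a compact set $Z\subset C$, an ultrametric $d'$ on $Z$ with $d\le d'\le Dd$, and a Borel probability measure $\tau$ supported on $Z$, such that

$$\tau(B(x,r))\le\sigma(B(x,Mr))^{1-\theta},\qquad x\in C,\ r\ge0. \tag{12}$$

The passage from ultrametric subsets to Lipschitz maps onto cubes is due to Keleti, Máthé, and Zindulka (Ref. 16). We follow their argument and keep track of the constants, which turn out not to depend on the dimension.

**Theorem 4.1. Characterization of the Worst Gap.** Let $C$ be a nonempty metric space and let $n\ge0$.

(i) $\Delta_n(C)\le\rho_{n+1}(C)$.

(ii) For each $\epsilon>0$, there is a constant $c_\epsilon>0$, independent of $n$ and $C$, such that, if $C$ is compact,

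$$\Delta_n(C)\ge c_\epsilon\,\rho_{(1+\epsilon)(n+1)}(C).$$

(iii) $\Delta_n(C)=0$ if and only if there is no Lipschitz map of $C$ onto $[0,1]^{n+1}$.

**Proof.** (i) In a normalized program, $F_S(E)$ lies in a cube of side $\operatorname{diam}E$ for each bounded $E\subset C$. Hence $v_{n+1}\le\rho_{n+1}(C)$. Apply Theorem 3.1 to a Lagrange multiplier vector with $\|\lambda\|\le1$.

(ii) Put

$$s=(1+\epsilon)(n+1),\qquad m=\lfloor(1+\epsilon/2)(n+1)\rfloor,\qquad\rho=\rho_s(C).$$

We can assume that $\rho>0$. Note that $m\ge n+1$ and $m\ge(1+\epsilon/2)n$.

Define $\theta$ by $(1-\theta)(1+\epsilon)=1+\epsilon/2$, and apply (12) to the measure of Lemma 4.2. Since $\tau$ is a probability measure and $m\le(1-\theta)s$, we obtain

$$\tau(B(x,r))\le(6Mr/\rho)^m. \tag{13}$$

For each integer $j$, the closed $d'$-balls of radius $2^{-j}$ partition $Z$ into finitely many compact sets. These partitions are nested, and they are trivial for sufficiently negative $j$. Assign $[0,1]$ to $Z$. Inductively, divide the interval of each ball into consecutive closed intervals, one for each of its subballs, with lengths equal to their $\tau$-measures.

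By (13), the intervals of the balls containing a point $x\in Z$ shrink to a single point $g(x)$. Every point of $[0,1]$ lies in a nested chain of such intervals, and the corresponding balls have a common point. Thus $g$ maps $Z$ onto $[0,1]$.

If $2^{-j-1}<d'(x,y)\le2^{-j}$, then $x$ and $y$ lie in one ball of the $j$th partition. That ball is contained in $B(x,2Dd(x,y))$. So (13) gives

$$|g(x)-g(y)|\le[12MD\,d(x,y)/\rho]^m. \tag{14}$$

Let $h:[0,1]\to[0,1]^m$ be the Hilbert curve. It is onto, and it maps each interval $[l2^{-jm},(l+1)2^{-jm}]$ onto a cube of side $2^{-j}$. Two parameters at distance at most $2^{-jm}$ lie in the same or in adjacent intervals of this kind. Therefore

$$\|h(p)-h(q)\|_\infty\le4|p-q|^{1/m}. \tag{15}$$

Put $a=\rho/(48MD)$. By (14) and (15), the map $a\,(h\circ g)$ has 1-Lipschitz coordinates and takes $Z$ onto $[0,a]^m$. Lemma 4.1 now gives

$$\Delta_n(C)\ge a\Big(1-\frac nm\Big)\ge\frac{\epsilon}{48MD(2+\epsilon)}\,\rho .$$

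(iii) A Lipschitz map onto $[0,1]^{n+1}$, suitably scaled, gives $\Delta_n(C)>0$ by Lemma 4.1. Conversely, suppose that $\Delta_n(C)>0$. Then some normalized program has $\nu_n<\mu=\nu$. By Proposition 3.1, $F_S(C)$ contains a cube for some $S$ with $|S|=n+1$. Truncating the coordinates of $F_S$ to this cube and rescaling gives the required map. □

**Remark 4.1.** Part (ii) is false for $\epsilon=0$. Vitushkin, Ivanov, and Melnikov constructed a compact planar set of positive one-dimensional Hausdorff measure that has no Lipschitz map onto a segment; see Ref. 17. For this set, $\rho_1>0$, while $\Delta_0=0$ by (iii).

**Corollary 4.1.** Let $C$ be a compact metric space. Then $\Delta_n(C)=0$ if $n+1>\dim_HC$, and $\Delta_n(C)>0$ if $n+1<\dim_HC$. For every $\alpha>0$,

$$\Delta_n(C)=O(n^{-\alpha})\quad\Longleftrightarrow\quad\rho_n(C)=O(n^{-\alpha}).$$

**Proof.** The first two assertions follow from (i) and from (ii) with small $\epsilon$. For the last, use $c_1\rho_{2n+2}\le\Delta_n\le\rho_{n+1}$ and the monotonicity of $\rho_s$. □

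Thus, for Lipschitz convex-like programs, Hausdorff dimension plays the role that linear dimension has in Helly's theorem. Topological dimension cannot play this role, since totally disconnected compact spaces can have arbitrarily large Hausdorff dimension.

## 5. Convex and Convex-Like Programs

We now take $C$ to be a compact convex subset of a normed space, so that both classes of programs can be posed on it. Let $e_k$ be the infimum of the radii $r$ for which $2^k$ balls of radius $r$ cover $C$. Let $b_k$ be the supremum of the radii of the balls of $k$-dimensional affine subspaces that are contained in $C$, with $b_k=0$ if there are none.

**Proposition 5.1.** With the absolute constant $c_1$ of Theorem 4.1,

$$c_1b_{2n+2}\le\Delta_n(C)\le4e_{n+1}.$$

**Proof.** A cover by $2^k$ balls of radius $r$ gives $\rho_k\le4r$.

Next, suppose that sets $E_l$ cover a $k$-dimensional ball of radius $b$. The part of $E_l$ in that ball lies in a ball of radius $\operatorname{diam}E_l$ of the same subspace. Comparison of volumes gives $\sum_l(\operatorname{diam}E_l)^k\ge b^k$. Hence $\rho_k\ge b_k$. Now apply Theorem 4.1. □

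**Example 5.1.** For $\alpha>0$, consider the compact ellipsoid

$$C=\Big\{x\in\ell_2:\sum_{j\ge1}j^{2\alpha}x_j^2\le1\Big\}.$$

Here $b_k\ge k^{-\alpha}$, and the classical entropy estimate for diagonal operators gives $e_k=O(k^{-\alpha})$ (Ref. 18). Thus $\Delta_n(C)$ has exact order $n^{-\alpha}$.

We compare this with the bound for convex programs that follows from Ref. 8. The theorem there states that, if any $n$ members of a finite family of convex sets in a Euclidean space meet inside the unit ball, then some point lies within $n^{-1/2}$ of all of them. It extends to $\ell_2$ by restriction to the span of finitely many intersection points.

Let (P) be a normalized convex program on $C$, and let $\lambda$ be a Lagrange multiplier vector with $\|\lambda\|\le1$ and more than $n\ge1$ nonzero entries. Fix $r>\nu_n$ and $\eta>0$. By Lemma 2.1, the theorem applies to the sets

$$\{x\in C:f_0(x)<r,\ f_i(x)<\eta\},\qquad i\in\operatorname{supp}\lambda.$$

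Projecting the resulting point onto the closure of $\{x\in C:f_0(x)<r\}$ does not increase its distances to these sets. After a small perturbation, we obtain $x\in C$ with $f_0(x)<r$ and $f_i(x)\le2\eta+n^{-1/2}$ on $\operatorname{supp}\lambda$. Hence $\mu=\phi(\lambda)\le r+2\eta+n^{-1/2}$, and so

$$\mu-\nu_n\le n^{-1/2}.$$

For $\alpha>1/2$, the rate $n^{-\alpha}$ improves on this bound, and it does so for all normalized convex-like programs. For $\alpha<1/2$, normalized convex-like programs can require of order $\delta^{-1/\alpha}$ multipliers to reach accuracy $\delta$, while convex programs on the same set need only $O(\delta^{-2})$.

## 6. Conclusions

The zero duality gap theorem for convex-like programs has a quantitative form. The loss from using only $n$ multipliers is bounded, with the sharp constant 1, by volumes of the closed joint ranges of $n+1$ constraints. Strong regularity permits the ranges themselves to be used.

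For normalized Lipschitz programs on a compact metric space, Hausdorff content determines the worst loss, up to a factor $1+\epsilon$ in the dimension and a constant depending only on $\epsilon$. Convex-like programs therefore share the exact finite-dimensional reduction of convex programs, but not their dimension-free rate in Hilbert space. We have not determined the best dependence of $c_\epsilon$ on $\epsilon$.

## References

1. FAN, K., *Minimax Theorems*, Proceedings of the National Academy of Sciences, Vol. 39, pp. 42–47, 1953.
2. KÖNIG, H., *Über das von Neumannsche Minimax-Theorem*, Archiv der Mathematik, Vol. 19, pp. 482–487, 1968.
3. JEYAKUMAR, V., and WOLKOWICZ, H., *Zero Duality Gaps in Infinite-Dimensional Programming*, Journal of Optimization Theory and Applications, Vol. 67, pp. 87–108, 1990.
4. BOHNENBLUST, H. F., KARLIN, S., and SHAPLEY, L. S., *Games with Continuous, Convex Pay-Off*, Contributions to the Theory of Games, Vol. 1, Princeton University Press, pp. 181–192, 1950.
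5. LEVIN, V. L., *Application of E. Helly's Theorem to Convex Programming, Problems of Best Approximation and Related Questions*, Mathematics of the USSR-Sbornik, Vol. 8, pp. 235–247, 1969.
6. BORWEIN, J. M., *Direct Theorems in Semi-Infinite Convex Programming*, Mathematical Programming, Vol. 21, pp. 301–318, 1981.
7. IVANOV, S., *On Helly's Theorem in Geodesic Spaces*, Electronic Research Announcements in Mathematical Sciences, Vol. 21, pp. 109–112, 2014.
8. ADIPRASITO, K., BÁRÁNY, I., MUSTAFA, N. H., and TERPAI, T., *Theorems of Carathéodory, Helly, and Tverberg without Dimension*, Discrete and Computational Geometry, Vol. 64, pp. 233–258, 2020.
9. IVANOV, G., *On Banach Spaces with the Helly Approximation Property*, arXiv:2603.22743, 2026.
10. REIS, V., and ROTHVOSS, T., *Approximate Carathéodory Bounds via Discrepancy Theory*, arXiv:2207.03614, 2022.
11. DADUSH, D., NIKOLOV, A., TALWAR, K., and TOMCZAK-JAEGERMANN, N., *Balancing Vectors in Any Norm*, Proceedings of the 59th IEEE Symposium on Foundations of Computer Science, pp. 1–10, 2018.
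12. PÁLES, Z., *A Maximum Theorem for Generalized Convex Functions*, arXiv:2112.10181, 2021.
13. DYER, M. E., FRIEZE, A. M., and McDIARMID, C. J. H., *On Linear Programs with Random Costs*, Mathematical Programming, Vol. 35, pp. 3–16, 1986.
14. HOWROYD, J. D., *On Dimension and on the Existence of Sets of Finite Positive Hausdorff Measure*, Proceedings of the London Mathematical Society, Vol. 70, pp. 581–604, 1995.
15. MENDEL, M., and NAOR, A., *Ultrametric Skeletons*, Proceedings of the National Academy of Sciences, Vol. 110, pp. 19256–19262, 2013.
16. KELETI, T., MÁTHÉ, A., and ZINDULKA, O., *Hausdorff Dimension of Metric Spaces and Lipschitz Maps onto Cubes*, International Mathematics Research Notices, No. 2, pp. 289–302, 2014.
17. KELETI, T., *A Peculiar Set in the Plane Constructed by Vitushkin, Ivanov and Melnikov*, Real Analysis Exchange, Vol. 20, pp. 291–312, 1994/95.
18. CARL, B., and STEPHANI, I., *Entropy, Compactness and the Approximation of Operators*, Cambridge University Press, Cambridge, England, 1990.
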